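# Sparseness and Probability Estimation in High Dimension: A Super-Polynomial Lower Bound for Stable Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett and Tewari (2007) showed that a kernel classifier can estimate conditional probabilities on an interval while a positive fraction of the data are not support vectors. We ask how much data this compromise needs in dimension $d$. We consider logistic and similar models whose inputs are Gaussian outside a two-dimensional subspace. The kernel and the convex loss may change with $d$, provided the losses satisfy a doubling condition, the regularization ensures stability, and the test losses are uniformly integrable. Suppose that some monotone recalibration of the decision function is consistent for these models on an interval around $1/2$. We prove that, if the sample size $n$ is polynomial in $d$, the average fraction of support vectors on Gaussian inputs tends to one. This is sharp: with any super-polynomial sample size, a Gaussian kernel attains the trade-off of Bartlett and Tewari. For the logistic model, $n/d\to\infty$ suffices for probability estimation alone, and also for sparse consistent classification alone.

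**Keywords:** kernel methods, sparseness, estimating conditional probabilities, high dimension, lower bounds

## 1. Introduction

Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from a distribution $P$ on $\mathbb R^d\times\{\pm1\}$, and let $\eta(x)=P(Y=1\mid X=x)$. Given a convex loss $\phi$ and a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, we classify by the sign of

$$f_T=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\phi(y_if(x_i)).\tag{1}$$

The optimality condition for this problem is

$$f_T=\frac1{2\lambda n}\sum_{i=1}^n\beta_iy_ik(\cdot,x_i),\qquad \beta_i\in-\partial\phi(y_if_T(x_i)).\tag{2}$$

The examples with $\beta_i\ne0$ are the support vectors. We would like them to be few, and we would like the value $f_T(x)$ to determine $\eta(x)$.

Building on Steinwart (2003, 2004), Bartlett and Tewari (2007) found how these goals can be combined. For each $\gamma_0\in(1/2,1)$ they give losses that recover $\eta$ on $(1-\gamma_0,\gamma_0)$. With a suitable analytic kernel, the fraction of support vectors then tends to $\mathbb E\,G(\eta(X))$, where

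$$G(\eta)=\min\Big\{1,\ \frac{\eta}{1-\gamma_0},\ \frac{1-\eta}{1-\gamma_0}\Big\}.$$

This is a limit for a fixed distribution. How large must the sample be before the trade-off appears? Could a better kernel or loss make it as cheap as logistic regression? Would it help to recalibrate the outputs by a fitted sigmoid (Platt, 1999) or by isotonic regression (Zadrozny and Elkan, 2002)?

We study models $\eta(x)=\sigma(\langle w,x\rangle)$ whose inputs are Gaussian outside a plane, under the growth, stability and integrability assumptions (A1)–(A3) of Section 2. We show that at polynomial sample sizes the trade-off disappears. A method that estimates $\eta$ on an interval around $1/2$, however short, has an average fraction of support vectors tending to one on Gaussian inputs (Theorem 6). This holds even if an oracle chooses the best monotone recalibration after seeing the sample. For the plug-in estimator of Bartlett and Tewari, a super-polynomial lower bound holds without (A3) (Theorem 7).

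Any super-polynomial sample size restores the trade-off (Theorem 8). The cost comes from asking for both properties at once. In the logistic model, $n/d\to\infty$ is enough to estimate all conditional probabilities, and it is also enough to classify consistently and sparsely (Theorem 9).

The closest technique we know is that of Daniely et al. (2014). They prove lower bounds, for all kernels and convex surrogates, on agnostic learning of large-margin halfspaces. We borrow their idea of choosing a random direction and averaging the decision function to obtain a polynomial of low degree. Related polynomial barriers are known for kernel ridge regression (Ghorbani et al., 2021; Donhauser et al., 2021).

These barriers do not settle our question. Our labels follow the model exactly, and a linear function, once recalibrated, gives $\eta$ without error. For Gaussian inputs, minimizing a convex risk over linear functions even finds the right direction (Li and Duan, 1989). The new step is to show that ordering the inputs correctly on an interval, for different input distributions, forces the pointwise minimizer of the $\phi$-risk to be an unbounded polynomial. Sparseness forces it to be bounded.

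Support vectors are also known to proliferate when the dimension is much larger than the sample size (Hsu et al., 2021). That phenomenon concerns interpolation. Here $n$ may be any power of $d$, and the classifier does not overfit.

## 2. Notation and Known Results

Let $\nu_d$ be the standard Gaussian measure on $\mathbb R^d$. Fix an increasing homeomorphism $\sigma:\mathbb R\to(0,1)$ with $\sigma(-z)=1-\sigma(z)$. We write $P\in\mathcal P_d(M)$ if, for some $d\times2$ matrix $U$ with orthonormal columns,

$$\frac{dP_x}{d\nu_d}(x)=\rho(U^\top x)\le M,\qquad \eta(x)=\sigma(\langle w,x\rangle),\qquad w\in\operatorname{range}U,\quad\|w\|\le M.$$

Let $Q_w$ be the distribution with this $\eta$ and with $P_x=\nu_d$.

A *machine* is a sequence $(\phi_d,k_d,\lambda_d,n_d)$ of choices in (1). Each kernel is measurable, has a separable RKHS $H_d$, and satisfies $k_d(x,x)\le1$. Each loss is convex with $\phi_d'(0)<0$, and is normalized so that $\phi_d(0)=1$ and $\inf\phi_d=0$. Comparison with $f=0$ gives $\|f_T\|_\infty\le\|f_T\|\le\lambda_d^{-1/2}$.

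Let $s_d(P)$ be the expected fraction of support vectors. If the multipliers in (2) are not unique, any measurable choice may be used. For a strictly positive definite kernel, (2) is almost surely the only expansion of $f_T$ over the sample.

Put $\Phi_d(t)=\phi_d(t)+\phi_d(-t)$. Let $L_d$ be the Lipschitz constant of $\phi_d$ on $[-\lambda_d^{-1/2},\lambda_d^{-1/2}]$, and let $(X,Y)\sim P$ be independent of $T$. Our assumptions are as follows.

**(A1)** There is a constant $D$ such that $\Phi_d(2t)\le D\,\Phi_d(t)$ for all $t$ and $d$.

**(A2)** $\delta_d:=L_d^2/(n_d\lambda_d)\to0$.

**(A3)** For every $M$, the variables $\phi_d(Yf_T(X))$, over all $d$ and $P\in\mathcal P_d(M)$, are uniformly integrable.

The hinge, squared hinge and logistic losses satisfy (A1). For a fixed Lipschitz loss, (A2) says that $n_d\lambda_d\to\infty$. A bounded second moment of the test loss implies (A3).

Let $I=(1-\gamma,\gamma)$ with $1/2<\gamma<1$. A machine *estimates probabilities on $I$* if, for every $M$,

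$$\sup_{P\in\mathcal P_d(M)}\mathbb E_T\,\inf_g\ \mathbb E_X\big[\,|g(f_T(X))-\eta(X)|\,\mathbf 1(\eta(X)\in I)\big]\to0.\tag{3}$$

The infimum is over non-decreasing $g:\mathbb R\to[0,1]$, so the recalibration may depend on $d$, $P$ and $T$.

Write $R_P(f)=\mathbb E_P\phi_d(Yf(X))$, $J_P(f)=\lambda_d\|f\|^2+R_P(f)$ and $V_d(P)=\inf_fJ_P(f)$. Let $J_T$ be the objective in (1). If $T'$ is $T$ with its first example replaced by $(X,Y)$, the stability bound of Bousquet and Elisseeff (2002) gives

$$\|f_T-f_{T'}\|_\infty\le \frac{L_d}{n_d\lambda_d},\qquad |\phi_d(Yf_T(X))-\phi_d(Yf_{T'}(X))|\le\delta_d.\tag{4}$$

Since $Yf_{T'}(X)$ has the law of a training margin $m_i=y_if_T(x_i)$,

$$V_d(P)\le\mathbb EJ_P(f_T)\le\mathbb EJ_T(f_T)+\delta_d\le V_d(P)+\delta_d.\tag{5}$$

The losses of Bartlett and Tewari (2007) have the form

$$\phi(t)=h((t_0-t)_+),\tag{6}$$

where $t_0>0$, $h$ is convex and continuously differentiable, $h(0)=0$ and $h'(0)>0$. On $[-t_0,t_0]$ define

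$$g_\phi(t)=\frac{h'(t_0+t)}{h'(t_0-t)+h'(t_0+t)},$$

and extend it continuously by constants. Put $\gamma_0=g_\phi(t_0)$. Let $F^*_\phi(\eta)$ be the set of minimizers of $\eta\phi(t)+(1-\eta)\phi(-t)$. By their Theorem 2, $F^*_\phi(\eta)=g_\phi^{-1}(\eta)\cap[-t_0,t_0]$ for $\eta\in[1-\gamma_0,\gamma_0]$. For other $\eta\in(0,1)$, it is $\{t_0\operatorname{sign}(2\eta-1)\}$.

## 3. Preliminary Results

The first lemma extends to general losses a familiar bound for the hinge loss (Steinwart, 2004).

**Lemma 1** *We have $V_d(P)\le s_d(P)+\delta_d$ and $\Pr(\phi_d(Yf_T(X))\le\delta_d)\ge1-s_d(P)$.*

**Proof** If $\beta_i=0$, then $m_i$ minimizes $\phi_d$, so $\phi_d(m_i)=0$. With (4), this proves the second claim. If $\beta_i\neq0$, convexity gives $\phi_d(m_i)+\beta_im_i\le\phi_d(0)=1$. By (2), $n^{-1}\sum_i\beta_im_i=2\lambda_d\|f_T\|^2$. Hence $J_T(f_T)$ is at most the fraction of support vectors. Now use (5). ■

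Next comes the form of the polynomial barrier that we need. Fix an integer $r\ge1$. Let $\Pi_U$ be the orthogonal projection of $L_2(\nu_d)$ onto the functions of $U^\top x$ that are orthogonal to all polynomials of degree less than $r$.

**Lemma 2** *There are numbers $b_d(U)$ with $\|\Pi_Uf\|_2^2\le b_d(U)\|f\|^2$ for all $f\in H_d$, such that $\mathbb E\,b_d(U)=O(d^{-r/4})$ for uniformly random $U$.*

**Proof** Given $U$ and $U'$, rotate their columns so that $U^\top U'=\operatorname{diag}(a_1,a_2)$. The normalized Hermite polynomials in $U^\top x$ and $U'^\top x$ of the same index $(i,j)$ have inner product $a_1^ia_2^j$. Those of different indices are orthogonal. Thus $\|\Pi_U\Pi_{U'}\|\le\|U^\top U'\|^r$. For independent $U$ and $U'$,

$$\|\mathbb E\Pi_U\|^2=\|\mathbb E\,\Pi_U\Pi_{U'}\|\le\mathbb E\|U^\top U'\|^r=O(d^{-r/2}).$$

Take an orthonormal basis $(e_j)$ of $H_d$ and set $b_d(U)=\sum_j\|\Pi_Ue_j\|_2^2$. The first claim follows from Cauchy–Schwarz. The second holds because $\sum_j\|e_j\|_2^2=\int k_d(x,x)\,d\nu_d\le1$. ■

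### 3.1 Passing to the Limit

Assume (A1) and (A2), and restrict to a sequence of dimensions on which $n_d\le d^\kappa$.

Replacing $\phi_d(t)$ by $\phi_d(bt)$ and $\lambda_d$ by $b^2\lambda_d$, with $b>0$, divides $f_T$ by $b$. It affects none of $s_d$, (A1)–(A3) and (3). So we may assume $\Phi_d(1)=3$. Convexity and (A1) then give

$$\Phi_d(t)\ge\max\{2,|t|\},\qquad \Phi_d(s+t)+\Phi_d(s-t)\le D(\Phi_d(s)+\Phi_d(t)).\tag{7}$$

The losses are now locally uniformly bounded. Along a subsequence they converge locally uniformly to a convex $\phi\ge0$ with $\phi(0)=1$. Write

$$C_z(t)=\sigma(z)\phi(t)+\sigma(-z)\phi(-t).$$

If $\lambda_d<1$ then $L_d\ge1/2$. So (A2) gives $1/\lambda_d\le d^\kappa$ for large $d$ in all cases. Fix $r>4\kappa+4$. By Lemma 2, all but a vanishing fraction of the matrices $U$ satisfy

$$b_d(U)\le\lambda_d/d.\tag{8}$$

Choose $U_d$ satisfying (8), and write $(z,z')=U_d^\top x$. In the rest of this section and in the proofs of Section 4, limits in $d$ are taken along a fixed non-principal ultrafilter, so every bounded numerical sequence has a limit.

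Let $K$ denote a finite union of compact rectangles in the $(z,z')$-plane that contains a neighborhood of the origin. A *compact model* consists of $\eta=\sigma(\theta z)$, with $\theta>0$, and a density $\rho(z,z')$ that vanishes off $K$ and is bounded above and away from zero on $K$. Neither $\theta$ nor $\rho$ depends on $d$. A compact model therefore lies in $\mathcal P_d(M)$ for a fixed $M$.

A sequence $f=(f_d)$ with $f_d\in H_d$ is *bounded on $K$* if $\lambda_d\|f_d\|^2$ and $\int\mathbf 1_K\Phi_d(f_d)\,d\nu_d$ are bounded. It is *regular on $K$* if, in addition, the functions $\mathbf 1_K\Phi_d(f_d)$ are uniformly integrable. By (A1) and (7), both classes are linear spaces. Set

$$N(f)=\lim\lambda_d\|f_d\|^2,\qquad J_P(f)=\lim J_P(f_d),\qquad V(P)=\lim V_d(P).$$

For a fixed function $q$ of $(z,z')$, the risk $R_P(q)$ is computed with the limiting loss $\phi$.

**Lemma 3** *Let $P$ be a compact model with support $K$.*

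1. *If $f$ is bounded on $K$, then $\mathbb E_{\nu_d}[f_d\mid z,z']$ converges in $L_2(\nu_2)$ to a polynomial $\bar f$ of degree less than $r$, and $\lim R_P(f_d)\ge R_P(\bar f)$.*
2. *Let $f$ and $v$ be regular on $K$. Suppose that $f_d$ converges in probability on a measurable $E\subseteq K$ to a polynomial $q(z)$, and that $e(z)=C_{\theta z}'(q(z))$ exists almost everywhere. As $t\to0$, the contribution of $E$ to $\lim R_P(f_d+tv_d)$ is*
$$\mathbb E_P[\mathbf 1_E\,C_{\theta z}(q(z))]+t\,\mathbb E_P[\mathbf 1_E\,e\,\bar v]+o(t).$$

**Proof** (Part 1) By (8), the conditional expectation is within $o(1)$ in $L_2$ of a polynomial of degree less than $r$. By (7), these polynomials are bounded in $L_1(K)$. They lie in a finite-dimensional space, so they converge. The risk bound follows from Jensen's inequality given $(z,z')$ and Fatou's lemma.

(Part 2) By convexity and (7), for $0<|t|\le1$ the difference quotient of the conditional risk is bounded in absolute value by $D(\Phi_d(f_d)+\Phi_d(v_d))$. By uniform integrability, discarding the event $|v_d|>b$ changes its expectation by an amount that vanishes as $b\to\infty$, uniformly in $t$ and $d$. On the remaining event, for fixed $t$, we may replace $\phi_d$ and $f_d$ by $\phi$ and $q$ in the limit. As $t\to0$,

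$$\sup_{|s|\le b}\Big|\frac{C_{\theta z}(q+ts)-C_{\theta z}(q)}t-e(z)s\Big|\to0$$

boundedly, for almost every $z$. Finally, $e$ is bounded on $K$, so $\mathbb E_P[\mathbf 1_Eev_d]\to\mathbb E_P[\mathbf 1_Ee\bar v]$. ■

Put $c=\sigma^{-1}(\gamma)$. The set where $\eta\in I$ is the slab $S=\{|\theta z|<c\}$.

**Lemma 4** *Assume also (A3) and (3). For each compact model $P$ with support $K$, there is a sequence $f^P$, regular on $K$, with the following properties:*

- *$J_P(f^P)=V(P)$;*
- *$\bar f^P$ depends only on $z$;*
- *$f^P_d\to\bar f^P$ in probability on $K\cap S$.*

*For the Gaussian model $\rho=1$, $\eta=\sigma(\theta z)$, one sequence has these properties for every $K$.*

**Proof** By (A3) and the de la Vallée-Poussin criterion, some non-negative superlinear function of the test loss has bounded expectation. Apply Markov's inequality to this expectation, to (5) and to (3). For large $d$ we obtain one sample $T_d$ that is good for all three. Then $f_d=f_{T_d}$ has uniformly integrable losses, $J_P(f)=V(P)$, and $g_d(f_d)\to\eta$ in $P$-probability on $S$ for some non-decreasing $g_d$. On $K$, the density and both label probabilities are bounded below, so $f$ is regular there.

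Take a rectangle in $K\cap\bar S$. Cut it into $j\ge2$ strips of equal Gaussian measure, ordered by $z$. Let $X_1,\dots,X_j$ be independent, with the laws of $\nu_d$ conditioned on these strips. Let $a_i$ be the average of $\bar f$ on strip $i$.

Almost surely $\eta(X_i)<\eta(X_{i+1})$, and the law of this pair does not depend on $d$. Since $g_d$ is monotone, $\Pr(f_d(X_i)\ge f_d(X_{i+1}))\to0$. Uniform integrability gives

$$\lim\mathbb E|f_d(X_{i+1})-f_d(X_i)|=a_{i+1}-a_i.$$

By Jensen's inequality, the right side bounds both $\lim\mathbb E|f_d(X_i)-a_{i+1}|$ and $\lim\mathbb E|f_d(X_{i+1})-a_i|$.

Summing over the strips, the limiting $L_1$ distance on the rectangle from $f_d$ to a fixed step function of $z$ is at most $2(a_j-a_1)/j=O(1/j)$. Conditional expectation is a contraction, so the same bound holds for $\bar f$. Let $j\to\infty$. Then $f_d\to\bar f$ in $L_1$ on the rectangle, and $\bar f$ depends only on $z$ there. Being a polynomial, it does so everywhere. ■

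## 4. The Fraction of Support Vectors at Polynomial Sample Sizes

Condition (3) constrains only the order of the values of $f_T$. We first show that it determines the values themselves. If they were not optimal for the loss, moving input mass along the level sets of $\eta$ would tilt the solution and spoil the order.

### 4.1 Reweighting the Inputs

Fix $\theta,A,B>0$ and an even probability density $\mu$ on $[-A,A]$ that is bounded above and away from zero. For $\ell\ge B$, define a compact model $P_\ell$ with $\eta=\sigma(\theta z)$ as follows:

- $z$ has density $\mu$;
- on $S$, the coordinate $z'$ is conditionally uniform on $[-\ell,\ell]$;
- off $S$, it is a standard Gaussian conditioned to lie in $[-B,B]$.

The risk of a function $q(z)$ does not depend on $\ell$, and we denote it by $R_\mu(q)$. Since $C_z(t)+C_{-z}(t)=\phi(t)+\phi(-t)\ge2$,

$$R_\mu(q)\ge1\quad\text{whenever $q$ is even.}\tag{9}$$

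**Lemma 5** *In the setting of Lemma 4, suppose that some sequence $v$ is regular on every $K$, and that $\bar v$ is a non-constant polynomial in $z'$ alone.*

1. *If $V(P_\ell)\le\alpha<1$ for all $\ell$, there is a non-constant polynomial $q$ of degree less than $r$ with $R_\mu(q)\le\alpha$, such that $q(z)$ minimizes $C_{\theta z}$ for almost every $|z|<\min\{A,c/\theta\}$.*
2. *If $\theta A<c$ and $V(P_\ell)<1$ for some $\ell$, then $N(f^{P_\ell})=0$, and $\bar f^{P_\ell}(z)$ minimizes $C_{\theta z}$ for almost every $|z|<A$.*

**Proof** Fix $\ell$ with $V(P_\ell)<1$. Put $f=f^{P_\ell}$ and $q_\ell=\bar f$. Lemma 3 gives $R_\mu(q_\ell)\le V(P_\ell)$, so $q_\ell$ is non-constant by (9). Since $\phi$ has only countably many kinks, $e_\ell(z)=C'_{\theta z}(q_\ell(z))$ exists almost everywhere.

Let $m$ be a median of $\bar v(z')$ for $z'$ uniform on $[-\ell,\ell]$, and let $\Lambda_\ell=\mathbb E|\bar v(z')-m|$. Then $\Lambda_\ell>0$, and $\Lambda_\ell\to\infty$ as $\ell\to\infty$. Define

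$$\omega(z,z')=\tfrac12\,\mathbf 1_S\,\operatorname{sign}(e_\ell(z))\operatorname{sign}(\bar v(z')-m).$$

Under $P_\ell$ we have $\mathbb E[\omega\mid z]=0$. Multiplying the density by $1\pm\omega$ therefore gives compact models $P^\pm$ with the same support.

A regular sequence that converges on the slab to a function of $z$ has the same objective value under $P_\ell$, $P^+$ and $P^-$. By Lemma 4, this applies to $f$ and to $f^{P^\pm}$. Hence

$$J_{P^\pm}(f)=J_{P_\ell}(f)\le J_{P_\ell}(f^{P^\pm})=V(P^\pm).$$

So $f$ is optimal for both new models, and for $0<t\le1$,

$$0\le J_{P^+}(f-tv)+J_{P^-}(f+tv)-2J_{P_\ell}(f).\tag{10}$$

We split the right side into three parts. The regularizer contributes $2t^2N(v)$. By Lemma 3, the slab contributes

$$-2t\,\mathbb E_{P_\ell}[\omega e_\ell\bar v]+o(t)=-t\Lambda_\ell\,\mathbb E_\mu[\mathbf 1_S|e_\ell|]+o(t).$$

By convexity and (7), the complement of the slab contributes at most $tW_\ell$, where

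$$W_\ell=D\lim\mathbb E_{P_\ell}\big[\mathbf 1_{S^c}(\Phi_d(f_d)+\Phi_d(v_d))\big].$$

The numbers $W_\ell$ are bounded in $\ell$. Indeed, the term with $f$ is at most $D/\sigma(-\theta A)$ because $J_{P_\ell}(f)\le1$, and the term with $v$ does not depend on $\ell$. Dividing (10) by $t$ and letting $t\downarrow0$ gives

$$\mathbb E_\mu[\mathbf 1_S|e_\ell|]\le W_\ell/\Lambda_\ell.\tag{11}$$

(Part 1) The polynomials $q_\ell$ are bounded in $L_1(\mu)$, by (7) and $R_\mu(q_\ell)\le\alpha$. Along some sequence $\ell\to\infty$ we thus have $q_\ell\to q$ and, by (11), $e_\ell\to0$ almost everywhere on $S\cap[-A,A]$. Then $R_\mu(q)\le\alpha$, and $q$ is non-constant by (9). To see that it minimizes the conditional risk, pass to the limit in

$$C_{\theta z}(s)\ge C_{\theta z}(q_\ell(z))+e_\ell(z)(s-q_\ell(z)).$$

(Part 2) Here $W_\ell=0$, so $e_\ell=0$ almost everywhere. Lemma 3 then gives $J_{P_\ell}((1-t)f)=J_{P_\ell}(f)-2tN(f)+o(t)$. Optimality forces $N(f)=0$. ■

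### 4.2 The Lower Bound and Its Proof

**Theorem 6** *Suppose that a machine satisfies (A1)–(A3) and estimates probabilities on $(1-\gamma,\gamma)$ for some $\gamma\in(1/2,1)$. Fix $a>0$, and let $w$ be uniform on the sphere of radius $a$. Along any sequence of dimensions on which $\log n_d/\log d$ is bounded,*

$$\mathbb E_w\,s_d(Q_w)\to1.$$

**Proof** Suppose not. Then $n_d\le d^\kappa$ and $\mathbb E_ws_d(Q_w)\le1-3\varepsilon$ along a subsequence, for some $\varepsilon>0$. We use the construction of Section 3.1 and reach a contradiction in four steps.

*Step 1. Sparseness makes the minimizer of $C_z$ bounded.* Call a unit vector $u$ sparse if $s_d(Q_{au})\le1-2\varepsilon$. The sparse vectors have measure $\pi\ge\varepsilon$. If $Z$ counts the sparse vectors in a random orthonormal basis, then $\mathbb EZ(Z-1)\ge d^2\pi^2-d\pi$. So both columns of a random $U$ are sparse with probability at least $\varepsilon^2-o(1)$. We may therefore choose $U_d$ to satisfy (8) and to have two sparse columns.

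Let $f^1$ and $f^2$ be the sequences of Lemma 4 for the Gaussian models $\eta=\sigma(az)$ and $\eta=\sigma(az')$. For $f^2$, the two coordinates exchange roles. By Lemma 1, both have objective value at most $1-2\varepsilon$ in their models. Apply Lemma 3 and (9) on large squares. It follows that neither $\bar f^1(z)$ nor $\bar f^2(z')$ is even. In particular, Lemma 5 applies with $v=f^2$.

In either Gaussian model, (5) and (7) give $\mathbb E[\min\{\eta,1-\eta\}|f_T(X)|]\le1+\delta_d$. Hence the variables $f_T(X)$ are tight. By the second claim of Lemma 1, there is a bounded sequence $t_d$ with $\phi_d(t_d)\le\delta_d$. So $\phi(t_0)=0$ for some $t_0$. We have $t_0>0$, because $\phi\ge1$ on $(-\infty,0]$. Every $C_z$ therefore has a minimizer in $[-t_0,t_0]$.

Suppose that $C_z$ were constant on a common non-degenerate interval for two values of $z$. Then $\phi(t)$ and $\phi(-t)$ would both be constant there, hence minimal, hence zero. This contradicts $\phi(t)+\phi(-t)\ge2$. Thus, for all but countably many $z$, the minimizer of $C_z$ is unique. Call it $t^*(z)$. It is odd, and $|t^*|\le t_0$.

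*Step 2. On $(-c,c)$, the minimizer is a polynomial.* Take $\theta=a$ and $A=B>c/a$. Let $\mu$ be the standard Gaussian conditioned on $[-A,A]$. On the slab, $f^1$ converges to a function of $z$. So $J_{P_\ell}(f^1)$ equals the objective value of $f^1$ under the Gaussian model conditioned on $[-A,A]^2$. Therefore

$$V(P_\ell)\le\frac{1-2\varepsilon}{\nu_2([-A,A]^2)}<1$$

for all $\ell$, once $A$ is large. By Lemma 5, $t^*$ agrees almost everywhere on $(-c,c)$ with a non-constant polynomial $p$ of degree less than $r$. This polynomial is odd.

It follows that $\phi$ is differentiable at $0$, since a kink there would make $t^*$ vanish near $0$. Moreover $\phi'(0)<0$, since $\phi(t_0)<\phi(0)$.

*Step 3. The machine can represent $p(z)$ on any rectangle at no cost.* Take any $A$, any $\ell\ge B=1$ and any $\theta<c/A$. Since $\bar f^1$ is not even, we can choose $\mu$ so that

$$\mathbb E_\mu[(2\sigma(\theta z)-1)\bar f^1(z)]\ne0.$$

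Lemma 3, applied at the zero sequence, gives

$$J_{P_\ell}(tf^1)=1+t\phi'(0)\,\mathbb E_\mu[(2\sigma(\theta z)-1)\bar f^1(z)]+o(t).$$

Hence $V(P_\ell)<1$. By Lemma 4 and Part 2 of Lemma 5, there is a sequence with $N=0$ that is regular on $[-A,A]\times[-\ell,\ell]$ and converges there in probability to $p(\theta z)$.

Take $r$ distinct slopes $\theta_j\in(0,c/A)$. Lagrange interpolation in $\theta$ gives constants $c_j$ with $p(z)=\sum_jc_jp(\theta_jz)$ for all $z$. The corresponding combination of sequences is regular on the rectangle, has $N=0$, and converges there to $p(z)$. Consequently,

$$V(P)\le\inf_{t\in\mathbb R}R_P(tp)\quad\text{for every compact model }P.\tag{12}$$

*Step 4. A polynomial overshoots.* Choose $z_0>c$ such that $t^*(z_0)$ is defined and $|p(z_0)|>t_0$. Put $t=t^*(z_0)/p(z_0)$. Neither $0$ nor $p(z_0)$ minimizes $C_{z_0}$, so

$$C_{z_0}(tp(z_0))<\min\{1,\ C_{z_0}(p(z_0))\}.$$

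The same holds at $-z_0$. Take $\theta=B=1$ and $A=z_0+1$. If $\mu$ is sufficiently concentrated near $\pm z_0$, then

$$\alpha:=R_\mu(tp)<\min\{1,R_\mu(p)\}.\tag{13}$$

By (12), $V(P_\ell)\le\alpha$ for every $\ell$. Lemma 5 gives a polynomial $q$ with $R_\mu(q)\le\alpha$ that equals $t^*$ almost everywhere on $(-c,c)$. Then $q=p$, which contradicts (13). ■

### 4.3 The Plug-in Estimator

Assumption (A3) excludes rare, very large losses. For the estimator of Bartlett and Tewari it can be dropped.

**Theorem 7** *Let a machine satisfy (A1) and (A2) and use a fixed loss of the form (6). Let $1/2<\gamma\le\gamma_0$. If (3) holds for every $M$ with $g=g_\phi$ in place of the infimum, then $\log n_d/\log d\to\infty$.*

**Proof** Otherwise Section 3.1 applies along a subsequence. For all but countably many $z\in(-c,c)$, the set $g_\phi^{-1}(\sigma(z))$ is a single point $t^*(z)\in(-t_0,t_0)$. The function $t^*$ is strictly increasing, and $C_z'(t^*(z))=0$.

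Select samples as in Lemma 4, omitting (A3). For each compact model $P$ we get a sequence $f$, bounded on its support, with $J_P(f)=V(P)$ and $f_d\to t^*(\theta z)$ in probability on the slab.

For a distribution carried by the slab, let

$$\tau=\lim\mathbb E\big[C_{\theta z}(f_d)\mathbf 1(|f_d|>t_0+1)\big].$$

Under that distribution, bounded convergence and (7) give

$$\lim R(f_d)=R(t^*(\theta\,\cdot))+\tau,\qquad\lim\mathbb E|f_d-t^*(\theta z)|\le2\tau/\sigma(-c).\tag{14}$$

First let $P$ be uniform on a centered rectangle inside the slab. On the event in the definition of $\tau$, use $C_{\theta z}((1-t)s)\le(1-t)C_{\theta z}(s)+t$. This gives

$$J_P((1-t)f)\le J_P(f)-t(2N(f)+\tau)+o(t).$$

So $N(f)=\tau=0$. Hence $f$ is regular and $\bar f=t^*(\theta z)$ on the rectangle. It follows that $t^*$ agrees almost everywhere on $(-c,c)$ with a non-constant odd polynomial $p$. The interpolation argument of Step 3 now gives (12).

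Take $\theta=1$ and $\mu$ as in (13). Let $P_{\rm in}$ be uniform on $[-c,c]\times[-1,1]$. Under $P_{\rm out}$, let $z\sim\mu$ and let $z'$ be independent and uniform on $[-1,1]$. For $0<\varepsilon\le1/2$, put $P=(1-\varepsilon)P_{\rm in}+\varepsilon P_{\rm out}$. Take its sequence $f$, and compute $\tau$ under $P_{\rm in}$.

Then $\tau\le2$. By (14) and the equivalence of norms on polynomials of degree less than $r$, we have $\bar f-p=O(\tau)$ uniformly on the support. So $R_{P_{\rm out}}(\bar f)\ge R_{P_{\rm out}}(p)-c_1\tau$, where $c_1$ does not depend on $\varepsilon$. For small $\varepsilon$, Lemma 3 and (14) give

$$V(P)\ge R_P(p)+(1-\varepsilon-c_1\varepsilon)\tau\ge R_P(p).$$

However, $t\mapsto R_{P_{\rm in}}(tp)$ has derivative zero at $t=1$. By (13), the convex function $t\mapsto R_{P_{\rm out}}(tp)$ decreases to first order on one side of $1$. Hence (12) gives $V(P)<R_P(p)$, a contradiction. ■

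## 5. Sample Sizes That Suffice

We first show that the threshold in Theorems 6 and 7 is exact.

**Theorem 8** *Let $\phi$ be a loss of the form (6) that satisfies (A1) and has $\gamma_0>1/2$. Suppose that $\log n_d/\log d\to\infty$, and let $k_d(x,x')=\exp(-\|x-x'\|^2/(2d^2))$. For suitable $\lambda_d$, the machine satisfies (A2) and (A3) and estimates probabilities on $(1-\gamma_0,\gamma_0)$, with $g=g_\phi$. Moreover, for each $a>0$, uniformly over $\|w\|=a$,*

$$s_d(Q_w)\to\mathbb E\,G(\sigma(Z))<1,\qquad Z\sim N(0,a^2).$$

**Proof** Choose even integers $r=r_d\to\infty$ with $r=O(\log d)$ and $r=o(\log n_d/\log d)$. Put $\lambda_d=d^{-r/2}$. By (A1), $\phi$ grows polynomially. So $L_d^2/\lambda_d=n_d^{o(1)}$, and (A2) holds.

The space $H_d$ consists of the functions $e^{-\|x\|^2/(2d^2)}F(x/d)$, where $F$ lies in the RKHS of $e^{\langle x,x'\rangle}$ and has the same norm. The homogeneous parts of $F$ are orthogonal, and those of degree $j$ have kernel $\langle x,x'\rangle^j/j!$ (Steinwart and Christmann, 2008, Section 4.4).

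*Step 1. Consistency.* Let $u_\varepsilon(z)$ minimize $C_z(t)+\varepsilon t^2$. This function is continuous, is bounded by $t_0$, and has conditional excess risk at most $\varepsilon t_0^2$. For every $b>0$, the Weierstrass theorem with a Gaussian weight gives a polynomial $q$ with $|q(z)-u_\varepsilon(z)|\le\varepsilon e^{bz^2}$ on $\mathbb R$ (Lubinsky, 2007).

Take $b$ small, depending only on $M$ and the growth of $\phi$. Then $q(\langle w,x\rangle)e^{-\|x\|^2/(2d^2)}$ has excess risk $O(\varepsilon)+o(1)$ on $\mathcal P_d(M)$, and its norm is $O(d^{\deg q})$. Let $\Delta(\eta,t)$ be the conditional excess risk. By (5), uniformly on $\mathcal P_d(M)$,

$$\mathbb E\lambda_d\|f_T\|^2+\mathbb E\Delta(\eta(X),f_T(X))\to0.\tag{15}$$

The variables $\eta(X)$ are tight in $(0,1)$. The conditional mean of the test loss is at most $1+\Delta$. Where $\eta\in[\varepsilon,1-\varepsilon]$, the loss itself is at most $(1+\Delta)/\varepsilon$. Since the loss is bounded for each fixed $d$, (A3) follows.

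By (15) and compactness, every continuous function on $(0,1)\times\mathbb R$ that vanishes on the graph of $F_\phi^*$ tends to zero in probability at $(\eta(X),f_T(X))$. Apply this to the difference between $g_\phi(t)$ and $\eta$ clipped to $[1-\gamma_0,\gamma_0]$. This gives (3).

*Step 2. Few margins equal $t_0$.* Let $P=Q_w$. Let $p_\pm$ be the Taylor polynomials of degree $r$ of $e^{\|x\|^2/(2d^2)}(f_T(x)\mp t_0)$. For $\|x\|^2\le2d$, the remainders are at most

$$\lambda_d^{-1/2}\Big(\sum_{j>r}\frac{(2/d)^j}{j!}\Big)^{1/2}+t_0\sum_{j>r/2}\frac{d^{-j}}{j!}\le\varepsilon_d:=e(1+t_0)d^{-r/4}.$$

By (15), with probability tending to one, each of the sets $\{f_T\le t_0/2\}$ and $\{f_T\ge-t_0/2\}$ has measure at least $1/4$. On this event, $\|p_\pm\|_2$ is bounded away from zero.

Carbery and Wright (2001) proved that $\nu_d(|p|\le\varepsilon\|p\|_2)\le c_0r\varepsilon^{1/r}$ for nonzero polynomials of degree at most $r$, with an absolute constant $c_0$. Hence

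$$\nu_d(|p_\pm|\le\varepsilon_d)=O(rd^{-1/4})\to0.$$

The sets $\{|p|\le\varepsilon_d\}$ form a class of VC dimension $O((d+1)^r)=o(n_d)$, so the empirical measures of these two sets also tend to zero. So does the fraction of examples with $\|x_i\|^2>2d$. Thus the expected fraction with $m_i=t_0$ vanishes.

*Step 3. Counting.* This step follows Bartlett and Tewari (2007). Put

$$\chi(t)=1-\frac{h'((t_0-t)_+)\min\{t,t_0\}}{h'(0)t_0}.$$

Their identity (28) states that $\eta\chi(t)+(1-\eta)\chi(-t)=G(\eta)$ for $t\in F^*_\phi(\eta)$. If $m_i\ne t_0$, then

$$\mathbf 1(\beta_i\ne0)=\chi(m_i)+\frac{\beta_im_i}{h'(0)t_0}.$$

If $m_i=t_0$, the two sides differ by at most one. Since $n^{-1}\sum_i\beta_im_i=2\lambda_d\|f_T\|^2$, Step 2 and (15) give $s_d(Q_w)=\mathbb E\chi(m_1)+o(1)$.

The function $\chi$ is continuous. It is $O(1+\phi)$ by (A1), because $|t\phi'(t)|\le\phi(2t)$ for $t<0$. By (4) and (A3), we may replace $m_1$ by $Yf_T(X)$. The identity for $\chi$ and Step 1 finish the proof. ■

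Finally, each property alone is cheap. The second construction below rescales the linear kernel conformally, a device used by Amari and Wu (1999). It makes the hinge loss act like one of the losses of Liu et al. (2011).

**Theorem 9** *Let $\sigma(z)=1/(1+e^{-z})$, and suppose that $n_d/d\to\infty$. Each of the following is achieved by a machine satisfying (A1)–(A3).*

1. *The logistic loss is used, and $\mathbb E|\sigma(f_T(X))-\eta(X)|\to0$ uniformly on each $\mathcal P_d(M)$.*
2. *The hinge loss is used, and the expected excess classification risk tends to zero uniformly on each $\mathcal P_d(M)$. Moreover, for $\|w\|=a>0$ and $Z\sim N(0,a^2)$,*
$$s_d(Q_w)\to\mathbb E\,\frac{2+|Z|}{1+e^{|Z|}}<1.$$

**Proof** In Part 1, let $\phi(t)=\log_2(1+e^{-t})$ and $\xi=1$. In Part 2, let $\phi(t)=(1-t)_+$, and let $\xi$ be a function of $\|x\|$ such that $1/\xi$ has density $se^{-s}$ on $(0,\infty)$ under $\nu_d$. Put $\psi(t)=\mathbb E\phi(\xi t)$. In Part 2, $\psi(t)$ equals $1-t$ for $t\le0$ and $e^{-t}$ for $t\ge0$. In both cases, $t=z$ is the unique minimizer over $[-\infty,\infty]$ of

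$$\Psi(z,t)=\sigma(z)\psi(t)+\sigma(-z)\psi(-t).$$

Set $A_d=(n_d/d)^{1/8}$ and $\xi_d=\min\{\xi,A_d\}\mathbf 1(\|x\|^2\le2d)$. Take

$$k_d(x,x')=\frac{\xi_d(x)\xi_d(x')\langle x,x'\rangle}{2dA_d^2},\qquad\lambda_d=(n_dd)^{-1/2}.$$

Then (A1) and (A2) hold. The RKHS consists of the functions $\xi_d(x)\langle v,x\rangle$, and the penalty at $v=w$ is $2\lambda_ddA_d^2\|w\|^2\to0$. Take any sequence $P_d\in\mathcal P_d(M)$. Write $Z_d=\langle w,X\rangle$ and $f_T(X)=\xi_d(X)Z_d'$, where $Z_d'=\langle v_T,X\rangle$.

Given $T$, project $X$ onto a three-dimensional subspace containing $v_T$ and the range of $U$. Then $\|X\|^2$ is the squared norm of this projection, which is tight, plus an independent $\chi^2_{d-3}$ variable. Therefore, up to a total variation error that vanishes uniformly in $T$, we may replace $\xi_d(X)$ by a copy of $\xi$ independent of $(Y,Z_d,Z_d')$.

The variables $\xi_dZ_d$ are uniformly integrable. Indeed, under $\nu_d$ they are dominated by the product of the independent, uniformly integrable factors $\xi$ and $\sqrt{2d}\,|\langle w,X/\|X\|\rangle|$. By (5),

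$$\mathbb E\phi(Yf_T(X))\le\mathbb E\phi(Y\xi_dZ_d)+o(1)=\mathbb E\Psi(Z_d,Z_d)+o(1).\tag{16}$$

Let $(Z_\infty,Z_\infty')$ be any limit in law of $(Z_d,Z_d')$ in $\mathbb R\times[-\infty,\infty]$. Truncate the loss on the left of (16), pass to the limit, and remove the truncation. This gives $\mathbb E\Psi(Z_\infty,Z'_\infty)\le\mathbb E\Psi(Z_\infty,Z_\infty)$, so $Z_\infty'=Z_\infty$ almost surely. Thus $Z_d'-Z_d\to0$ in probability. Since $\xi>0$, both consistency claims follow.

The difference $\phi(Yf_T(X))-\phi(Y\xi_dZ_d)$ tends to zero in probability and has a uniformly integrable negative part. By (16), it tends to zero in $L_1$. This proves (A3).

For the hinge loss, $\beta_i\ne0$ when $m_i<1$, and $\beta_i=0$ when $m_i>1$. By (4),

$$s_d(Q_w)\to\Pr(\xi YZ<1)=\mathbb E\big[\sigma(-|Z|)+\sigma(|Z|)(1+|Z|)e^{-|Z|}\big].$$

This is the stated limit. It is less than one because $1+|z|<e^{|z|}$ for $z\ne0$. ■

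## 6. Conclusion

For the models studied here, and under (A1)–(A3), sparseness in a typical direction can be combined with probability estimation on an interval around $1/2$ exactly when the sample size is super-polynomial in the dimension. Changing the kernel, changing the convex loss and recalibrating monotonically all leave this threshold in place.

Theorem 9 marks two limits of the lower bound. First, estimation on an interval cannot be weakened to consistent classification. Second, the estimate must be read from the value $f_T(x)$, as it is in Bartlett and Tewari (2007). In our hinge-loss example, dividing by $\xi(x)$ would recover the log-odds.

We do not know whether (A3) can be removed from Theorem 6, or whether the conclusion holds for interpolating machines, which (A2) excludes. Our compactness argument also gives no rate. It remains open how the exponent $\log n/\log d$ must grow as the permitted estimation error tends to zero.
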